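# Periodic step sizes in decompositions of the augmented Lagrangian method: the silver exponent for the Jacobian scheme and a barrier for the hybrid scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Jacobian and hybrid decompositions of the augmented Lagrangian method (ALM) for $m$-block separable convex programming need a correction step, and a constant step size in it must be $O(1/m)$. We replace the constant by a periodic sequence in $(0,1]$ that is fixed in advance and shared by all corrected variables. We ask how large its mean can be if the method must converge on every convex problem with a saddle point and full column rank blocks. For the Jacobian decomposition the answer is $m^{-p+o(1)}$ as $m\to\infty$, where $p=\log_{1+\sqrt2}2\approx0.786$. An explicit schedule attains this exponent, and after a warm-up its ergodic convergence rate improves accordingly. For the hybrid decomposition, every such schedule has mean $O(1/m)$. Thus the hybrid scheme, which allows the larger constant step for three blocks, allows polynomially smaller mean steps for many blocks. Both upper bounds come from periodic orbits on finite-dimensional piecewise linear problems.

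**Keywords:** Augmented Lagrangian method; Multi-block separable convex programming; Step size schedule; Global convergence; Divergence

## 1 Introduction

Resource allocation, matrix recovery and image decomposition lead to the model
$$\min\Big\{\theta(x)=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \mathcal Ax=\sum_{i=1}^mA_ix_i=b,\ x_i\in\mathcal X_i\Big\},\tag{1}$$
where the $\theta_i$ are closed proper convex functions and the $\mathcal X_i$ are closed convex subsets of Euclidean spaces. For $\beta>0$, put
$$\mathcal L(x,\lambda)=\theta(x)-\langle\lambda,\mathcal Ax-b\rangle,\qquad \mathcal L_\beta=\mathcal L+\tfrac\beta2\|\mathcal Ax-b\|^2 .$$

The ALM [2] minimizes $\mathcal L_\beta$ in all blocks jointly. Its *Jacobian decomposition* computes instead, in parallel,
$$\tilde x_i^k=\operatorname*{argmin}_{x_i\in\mathcal X_i}\mathcal L_\beta(x_1^k,\dots,x_{i-1}^k,x_i,x_{i+1}^k,\dots,x_m^k,\lambda^k),\qquad i=1,\dots,m.\tag{2}$$
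Its *hybrid decomposition* computes $\tilde x_1^k$ first, and then the other blocks by (2) with $\tilde x_1^k$ in place of $x_1^k$. Both set $\tilde\lambda^k=\lambda^k-\beta(\mathcal A\tilde x^k-b)$. Direct decompositions of the ALM can diverge [3, 4], so the prediction is followed by the correction
$$(x^{k+1},\lambda^{k+1})=(x^k,\lambda^k)+\alpha_k(\tilde x^k-x^k,\ \tilde\lambda^k-\lambda^k).\tag{3}$$
In the hybrid scheme $x_1^k$ is never used, and one sets $x_1^{k+1}=\tilde x_1^k$.

The size of $\alpha_k$ has received much attention. Ruszczyński [5] and Chatzipanagiotis *et al.* [6] studied related Jacobian schemes, whose steps are of order $1/m$ under full coupling. He *et al.* [4] proved convergence of (2), (3) for constant $\alpha<2(1-\sqrt{m/(m+1)})$, which is $0.2679$ for three blocks. Wang *et al.* [7] and Han *et al.* [8] reached $0.3670$ and $0.3820$ with partially parallel predictions. Sun and Wang [1] then proved that the three-block hybrid scheme converges for $\alpha<2-\sqrt2$, and that this constant is optimal. Other methods change the subproblems or the form of the correction [9–11]. They are outside the scope of this paper, and our upper bounds do not apply to them.

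Constant steps are preferred in [1] because adaptive steps must be recomputed at every iteration. A periodic sequence fixed in advance has no such cost, and scheduled relaxation is known to accelerate Jacobi's method for linear systems [12]. It is therefore natural to ask whether the restrictions on constant steps also restrict the *mean* step.

Let $\alpha_J(m)$ and $\alpha_H(m)$ be the suprema of the means of periodic sequences in $(0,1]$ that guarantee convergence of the Jacobian and hybrid schemes, respectively (Definition 2.1). We prove that, for absolute constants $c,C>0$ and all large $m$,
$$\frac{c\,m^{-p}}{(\log m)^{1-p}}\ \le\ \alpha_J(m)\ \le\ m^{-p+C/\log\log m},\qquad \alpha_H(m)\le\frac Cm,\qquad p=\log_{1+\sqrt2}2 .$$
The lower bound needs neither smoothness nor strong convexity. In the hybrid scheme, a first block consisting only of slack variables already prevents any improvement of the order $1/m$.

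The exponent $p$ comes from the silver step sizes of Altschuler and Parrilo [13, 14] for gradient descent. These have been carried over to the relaxed proximal point method [15] and the proximal gradient method [16]. Our recursion in Sect. 3 builds on the composition arguments of [17, 18]. The difficulty here is that (2), (3) is not a gradient method. We isolate a partial gradient step inside it and prove a bound on the squared step lengths that survives the motion of the remaining variables.

For gradient descent, lower bounds built from chains of low-dimensional components appear in the preprints [19, 20], which we cite from memory. The chain, the circular arc in Lemma 4.2 and the submodularity argument in Lemma 4.3 follow ideas we recall from that work, and we claim no novelty for them in that setting. We prove every version that we use. The new work in Sect. 4 is to realize such chains as exact periodic orbits of the primal–dual iteration, and to find the stronger obstruction for the hybrid scheme.

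Section 2 fixes the setting. Section 3 presents the schedule and its convergence analysis. Section 4 proves the two upper bounds, and Sect. 5 concludes.

## 2 Preliminaries

**Assumption 2.1** Each $A_i$ has full column rank, and $\mathcal L$ has a saddle point with $x_i\in\mathcal X_i$ for all $i$.

Under this assumption the predictions exist, are unique, and depend continuously on the current iterate.

**Definition 2.1** A *schedule* is a periodic sequence $\alpha_k\in(0,1]$, and $\bar\alpha$ denotes its mean over one period. It is *admissible* for one of the two schemes if the iterates converge to a saddle point for every $m$-block problem satisfying Assumption 2.1, every $\beta>0$ and every initial point. The suprema of $\bar\alpha$ over admissible schedules are $\alpha_J(m)$ and $\alpha_H(m)$, with $\sup\emptyset=0$.

**Example 2.1** Apply the Jacobian scheme with $\beta=1$ to the scalar equation $\sum_ix_i=0$, starting from equal blocks. The iteration matrix has eigenvalues $1-\alpha(m\pm\sqrt{m^2-m})$. Hence an admissible constant step is smaller than $2/(m+\sqrt{m^2-m})=O(1/m)$. For $m=2$ this is the example in [1]. Taking $\mathcal X_1=\{0\}$ gives the same bound for the hybrid scheme, with $m-1$ in place of $m$.

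We use the following standard facts.

**Lemma 2.1** ([21]) *For a closed proper convex $f$, the conjugate $\phi=(f+\frac12\|\cdot\|^2)^*$ is convex, and $\nabla\phi=\operatorname{prox}_f$ is $1$-Lipschitz. Every convex $\Phi$ with $1$-Lipschitz gradient satisfies*
$$\tfrac12\|\nabla\Phi(w')-\nabla\Phi(w)\|^2\le\Phi(w')-\Phi(w)-\langle\nabla\Phi(w),w'-w\rangle\le\tfrac12\|w'-w\|^2 .$$

Auxiliary symbols are local to Sect. 3 or Sect. 4.

## 3 Algorithm and its convergence

**Algorithm: scheduled Jacobian decomposition of ALM (SJD-ALM)**

*Step 0.* Let $m\ge483$, and let $L$ be the largest integer with $200L(1+\sqrt2)^L\le m$. Put
$$\delta=\frac1{5L},\quad \kappa=\sqrt{2-\delta}-1,\quad \rho=2+\kappa,\quad N=2^L,\quad m'=4m+1 .$$
Define lists by $\mathbf h^{(0)}=\emptyset$ and $\mathbf h^{(l+1)}=(\mathbf h^{(l)},\,1+\kappa\rho^l,\,\mathbf h^{(l)})$. Extend $(h_0,\dots,h_{N-1})=(1,\mathbf h^{(L)})$ periodically, and set $\alpha_k=h_k/m'$.

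*Step 1.* Compute the Jacobian prediction (2) and $\tilde\lambda^k$.

*Step 2.* Apply (3), increase $k$ by one, and return to Step 1.

*Remark 3.1* The choice $\delta=0$ would give the silver schedule. Here $1/3<\kappa<1/2$, and the entries of $\mathbf h^{(l)}$ sum to $\rho^l-1$. In particular $\alpha_k\le1$. Since $\rho\ge(1+\sqrt2)(1-\delta/4)$, the maximality of $L$ gives
$$\bar\alpha=\frac{\rho^L}{2^Lm'}\ge\frac{0.95\,(1+\sqrt2)^{L(1-p)}}{m'}\ge\frac{c\,m^{-p}}{(\log m)^{1-p}} .\tag{4}$$
The constants are not optimized. This particular schedule overtakes the constant-step bound only when $m$ is in the millions.

Fix a saddle point $(x^*,\lambda^*)$. Put $y_i=A_i(x_i-x_i^*)$ and $z_i=A_i(\tilde x_i-x_i^*)$, and write $\lambda$ for $(\lambda-\lambda^*)/\beta$ in the proofs of this section. Define
$$f_i(y_i)=\beta^{-1}\big[\theta_i(x_i)-\theta_i(x_i^*)-\langle\lambda^*,y_i\rangle\big]\quad(x_i\in\mathcal X_i),$$
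with $f_i=+\infty$ elsewhere. Then $f_i\ge0=f_i(0)$. With $r=\sum y_i$, $\tilde r=\sum z_i$ and $d=z-y$, one iteration reads
$$z_i=\operatorname{prox}_{f_i}(\lambda-r+y_i),\qquad y^+=y+\alpha d,\qquad\lambda^+=\lambda-\alpha\tilde r .$$
Set
$$E=\tfrac12(\|y\|^2+\|\lambda\|^2+\|r\|^2),\quad \mathcal D=\|d\|^2+\|r\|^2,\quad \hat r=\tilde r-\tfrac12r,\quad \Gamma=\sum_i\langle\lambda-r-d_i,z_i\rangle .$$
Since $\lambda-r-d_i\in\partial f_i(z_i)$, we have $\Gamma\ge\sum f_i(z_i)\ge0$.

Let $\phi_i=(f_i+\frac12\|\cdot\|^2)^*$, and define
$$w=(\lambda-r+y_1,\dots,\lambda-r+y_m,-r),\qquad \Phi(w)=\sum_{i\le m}\phi_i(w_i)+\tfrac12\|w_{m+1}\|^2,\qquad\Psi=\Phi(w)-\tfrac12\|y\|^2 .$$
The function $\Phi$ is convex and nonnegative, and its gradient $\zeta=\nabla\Phi(w)=(z,-r)$ is $1$-Lipschitz. Let $\mathcal P$ be the orthogonal projection onto the vectors of the form $(a,\dots,a,a/2)$. Finally put $G=\mathcal P\zeta/\sqrt2$ and $\xi=(d,r/2)/m'$.

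**Lemma 3.1** *For $\alpha\in(0,1]$ and $h=m'\alpha$,*
$$E^+-E\le-\alpha\Gamma-\tfrac\alpha2\mathcal D+\alpha^2\|\hat r\|^2,\qquad \alpha^2\|\hat r\|^2=\frac{h^2\|G\|^2}{2m'},\tag{5}$$
$$w^+=w-h\big(\tfrac12\mathcal P\zeta-\xi\big),\tag{6}$$
$$h\langle\zeta,\xi\rangle\le\tfrac12\|y^+\|^2-\tfrac12\|y\|^2+\alpha\mathcal D,\qquad h\|\xi\|^2\le\frac{\alpha\mathcal D}{m'} .\tag{7}$$
*Moreover, $-E\le\Psi\le\Gamma+E+\mathcal D$.*

*Proof* Expanding the squares gives
$$E^+-E=-\alpha(\Gamma+\mathcal D)+\alpha^2\big(\tfrac12\|d\|^2+\tfrac14\|r\|^2+\|\hat r\|^2\big).$$
Also $\mathcal P\zeta=\frac4{m'}(\hat r,\dots,\hat r,\hat r/2)$. The increments of $\lambda-r$ and $-r$ are $-2\alpha\hat r$ and $-\alpha\hat r+\alpha r/2$. These facts prove (5) and (6). For (7), use $\langle z,d\rangle=\langle y,d\rangle+\|d\|^2$. The bounds on $\Psi$ follow from $0\le\sum\phi_i(w_i)\le\Gamma+\frac12\|z\|^2$. ∎

We next study (6), with iteration indices as subscripts. Define
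$$a_0=0,\quad a_{k+1}=a_k-h_kG_k,\quad u_k=a_k-G_k,\quad F_k=\Phi(w_k)-\tfrac12\|G_k\|^2-\sum_{l<k}h_l\langle\zeta_l,\xi_l\rangle .$$
For $s\le n$, let $X[s,n]=\sum_{s\le i<n}h_i\|\xi_i\|^2$. With $B=1+\sum_{s\le i<n}h_i$, let
$$\Pi[s,n]=\sum_{s\le i<n}\Big(h_i(F_i-F_n)-\tfrac12h_i(h_i-2)\|G_i\|^2\Big)-\tfrac12(B^2-1)\|G_n\|^2 .$$
Put $C_1=243$.

**Lemma 3.2** *Let $t<n$, $B=1+\sum_{t<i<n}h_i$, and $h_t=1+\mu B$ with $0\le\mu\le1/2$. Write $\Pi=\Pi[t+1,n]$ and $X=X[t,n]$. Then*
$$(1-\mu)B(F_t-F_n)\ge B^2\big(\|G_n\|^2-\mu^2\|G_t\|^2\big)+2\Pi-C_1B^2X.\tag{8}$$
*If $\mu\ge1/3$, then also*
$$\tfrac12B^2\big(\|G_t\|^2-\|G_n\|^2\big)\ge\Pi-C_1B^2X.\tag{9}$$

*Proof* Let $Q_{ij}=F_i-F_j-\langle G_j,u_i-u_j\rangle$. By Lemma 2.1, (6) and $\|G_i-G_j\|^2\le\frac12\|\zeta_i-\zeta_j\|^2$,
$$Q_{ij}\ge\tfrac14\|\zeta_i-\zeta_j\|^2-\sum_{\min(i,j)\le l<\max(i,j)}h_l\|\zeta_l-\zeta_j\|\,\|\xi_l\| .$$
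Put $Z=\sum_{t\le l<n}h_l\|\zeta_l-\zeta_n\|^2$. Since $\sum_{t\le l<n}h_l\le2B$, the Cauchy–Schwarz inequality gives, for $i,j\in[t,n]$,
$$Q_{ij}\ge\tfrac14\|\zeta_i-\zeta_j\|^2-\sqrt{XZ}-\sqrt{2BX}\,\|\zeta_j-\zeta_n\| .\tag{10}$$

For $j\in\{t,n\}$ let $S_j=Q_{jn}+\sum_{t<i<n}h_iQ_{ji}$. Consider
$$\Sigma_1=S_t+S_n+\mu BQ_{nt},\qquad\text{and, when }\mu\ge\tfrac13,\qquad \Sigma_2=S_t+\mu S_n+BQ_{nt}.$$
In each sum the total weight is at most $3B$. The terms with second index $j<n$ have total weight at most $3h_j$. The squared terms in (10) contribute at least $Z/12$. Hence each sum is at least
$$Z/12-9B\sqrt{XZ}\ \ge\ -C_1B^2X .$$

Now let $\Delta=u_n-u_t$. For any $u$,
$$h_i\langle G_i,u_i-u\rangle=\tfrac12\|a_i-u\|^2-\tfrac12\|a_{i+1}-u\|^2+\tfrac12h_i(h_i-2)\|G_i\|^2 .$$
Summing this identity and using $a_{t+1}=u_t-\mu BG_t$, we obtain
$$\begin{aligned}
S_t+\Pi&=B(F_t-F_n)-\tfrac12\|\Delta\|^2+\tfrac12B^2(\mu^2\|G_t\|^2-\|G_n\|^2),\\
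S_n+\Pi&=\tfrac12\|\Delta+\mu BG_t\|^2-\tfrac12B^2\|G_n\|^2 .
\end{aligned}$$
Since $Q_{nt}=F_n-F_t-\langle G_t,\Delta\rangle$, it follows that
$$\begin{aligned}
\Sigma_1+2\Pi&=(1-\mu)B(F_t-F_n)+B^2(\mu^2\|G_t\|^2-\|G_n\|^2),\\
\Sigma_2+(1+\mu)\Pi&=\tfrac{1+\mu}2B^2(\|G_t\|^2-\|G_n\|^2)-\tfrac{1-\mu}2\|\Delta+(1+\mu)BG_t\|^2 .
\end{aligned}$$
These give (8) and (9). ∎

**Lemma 3.3** *For the steps of SJD-ALM,*
$$\sum_{k<N}h_k^2\|G_k\|^2\le15L\rho^L\Big[\Phi(w_0)-\Phi(w_N)+\sum_{k<N}h_k\langle\zeta_k,\xi_k\rangle+3C_1L\rho^LX[0,N]\Big].$$

*Proof* Call $[s,n]$ a segment of level $l$ if $(h_s,\dots,h_{n-1})=\mathbf h^{(l)}$. A segment of level $l+1$ splits into segments $[s,t]$ and $[t+1,n]$ of level $l$. For this splitting put $B=\rho^l$ and $M=\frac12B^2(\|G_t\|^2-\|G_n\|^2)$. Define $\mathcal M=0$ at level $0$, and
$$\mathcal M[s,n]=\mathcal M[s,t]+\mathcal M[t+1,n]+\max(M,0).$$
We claim that every segment of level $l$ satisfies
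$$\Pi[s,n]\ge\delta\mathcal M[s,n]-C_1l\rho^{2l}X[s,n],\tag{11}$$
$$\sum_{s\le i<n}h_i^2\|G_i\|^2\le\rho^{2l}\|G_n\|^2+6\mathcal M[s,n].\tag{12}$$
Both are trivial at level $0$. At level $l+1$, the definition of $\Pi$ gives
$$\Pi[s,n]=\Pi[s,t]+\Pi[t+1,n]+(1+\kappa)B(F_t-F_n)+\tfrac12B^2\big((1-\kappa^2)\|G_t\|^2-(\rho^2-1)\|G_n\|^2\big).$$
Let $\chi=(1+\kappa)/(1-\kappa)$. Insert (8) with $\mu=\kappa$, and use $\delta=1-2\kappa-\kappa^2$:
$$\Pi[s,n]\ge\Pi[s,t]+(1+2\chi)\Pi[t+1,n]+\chi\delta M-\chi C_1B^2X[t,n].$$
By (9) and the induction hypothesis, $M\ge\max(M,0)-C_1(l+1)B^2X[t,n]$. Since $1+2\chi+\chi\delta=\rho^2$, inequality (11) follows.

For (12), note that $h_t^2\le2B^2$ and $B^2\|G_t\|^2\le B^2\|G_n\|^2+2\max(M,0)$. By induction, the left side is at most
$$3B^2\|G_t\|^2+B^2\|G_n\|^2+6\mathcal M[s,t]+6\mathcal M[t+1,n]\le4B^2\|G_n\|^2+6\mathcal M[s,n],$$
and $4\le\rho^2$.

Finally, $[1,N]$ has level $L$ and $h_0=1$. Apply (8) with $t=0$, $n=N$, $\mu=0$ and $B=\rho^L$, and then apply (11). This shows that $B$ times the bracket in the statement is at least
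$$\tfrac12\|G_0\|^2+\tfrac12B^2\|G_N\|^2+2\delta\mathcal M[1,N].$$
By (12), this is at least $\frac\delta3\sum_{k<N}h_k^2\|G_k\|^2$. ∎

**Theorem 3.1** (Global convergence) *For $m\ge483$, the schedule of SJD-ALM is admissible. Consequently $\alpha_J(m)\ge c\,m^{-p}(\log m)^{p-1}$.*

*Proof* Let $\varepsilon=15L\rho^L/(2m')$. The choice of $L$ gives $\varepsilon<1/100$ and $3C_1L\rho^L\le m'$. By (5), (7) and Lemma 3.3,
$$\sum_{k<N}\alpha_k^2\|\hat r_k\|^2\le\varepsilon\Big(\Psi_0-\Psi_N+2\sum_{k<N}\alpha_k\mathcal D_k\Big).$$
Thus $V=E+\varepsilon\Psi$ satisfies $V\ge0.99E$ and
$$V_N+\sum_{k<N}\alpha_k\big(\Gamma_k+\tfrac14\mathcal D_k\big)\le V_0 .\tag{13}$$
The same inequality holds over every period and for every reference saddle point.

It follows that the iterates at multiples of $N$ are bounded, and that $d_k\to0$ and $r_k\to0$. Hence $\tilde r_k\to0$ as well. Any cluster point of these iterates is then a fixed point of the prediction, that is, a saddle point. Take one such point as the reference. The function $V$ is continuous and vanishes there, so (13) gives $V_{jN}\to0$. The increments tend to zero, so the whole sequence converges. The last assertion is (4). ∎

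**Theorem 3.2** (Ergodic convergence rate) *Let $m\ge483$ and let Assumption 2.1 hold. Perform $m'$ Jacobian iterations with step $1/m'$, followed by $K$ iterations of SJD-ALM, where $K$ is a positive multiple of $N$. Let $\bar x$ be the $\alpha_k$-weighted average of the last $K$ predictions. Then*
$$0\le\mathcal L(\bar x,\lambda^*)-\theta(x^*)\le\frac{2\beta E_0}{K\bar\alpha},\qquad\|\mathcal A\bar x-b\|\le\frac{4\sqrt{E_0}}{K\bar\alpha},$$
*where $2E_0=\sum_i\|A_i(x_i^0-x_i^*)\|^2+\|\mathcal Ax^0-b\|^2+\beta^{-2}\|\lambda^0-\lambda^*\|^2$.*

*Proof* We have $\|\hat r\|^2\le m'\mathcal D/4$. During the warm-up, (5) therefore gives $E_k\le E_0$ and
$$\frac1{m'}\sum_{k<m'}\big(\Gamma_k+\tfrac14\mathcal D_k\big)\le E_0 .$$
So $\Psi_k\le5E_0$ for some $k<m'$. Since $h=1$ in these iterations, Lemma 2.1, (6) and (7) give $\Psi^+\le\Psi+2\mathcal D/m'$. Hence $\Psi_{m'}\le13E_0$ and $V_{m'}\le1.13E_0$.

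By (13), the remaining iterations satisfy $\sum\alpha_k\Gamma_k\le2E_0$, and $\|\lambda\|^2\le4E_0$ at their two ends. The first estimate now follows from convexity. The second follows by summing $\lambda^+=\lambda-\alpha\tilde r$. ∎

Thus both errors are $O(m^p(\log m)^{1-p}/K)$ in terms of the initial distance. The guarantee for a constant step [4] is $O(m/K)$.

## 4 Optimality of the step size

Our test problems have $\beta=1$ and $A_i=I$ on $\mathbb R^J$. Their $q$ parallel blocks are unconstrained, share a convex objective $f$, and start from a common point. Let $y^k$ be the common iterate of these blocks and $z^k$ their common prediction. For a vector $D>0$ we use the following two cases.

* *Jacobian case.* Take $q=m$ and $b=-D$. Put $d^k=D$.
* *Hybrid case.* Take $q=m-1$, $b=0$, $\theta_1=0$ and $\mathcal X_1=\{x\le D\}$. Put $d^k=\tilde x_1^k=\min(\lambda^k-qy^k,D)$, componentwise.

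In both cases the iteration is
$$y^{k+1}=y^k+\alpha_k(z^k-y^k),\qquad\lambda^{k+1}=\lambda^k-\alpha_k(d^k+qz^k),\tag{14}$$
$$u^k:=\lambda^k-d^k-(q-1)y^k-z^k\in\partial f(z^k).\tag{15}$$

**Lemma 4.1** *Suppose that periodic sequences satisfy (14), with $d^k$ as above and $z^k$ nonconstant. Suppose also that $z^k\in\partial F(u^k)$ for all $k$, for some convex $F:\mathbb R^J\to\mathbb R$. Then the schedule is not admissible.*

*Proof* Let $f(x)=\max_u\{\langle u,x\rangle-F(u)\}$, where $u$ ranges over $0$ and the finitely many $u^k$. At $x=z^k$ the maximum is attained by $u^k$, so (15) holds. The function $f$ is piecewise linear and bounded below. The test problem is therefore a feasible bounded linear program and has a saddle point. The orbit is periodic and nonconstant. ∎

Both constructions use the following notation. Write $h_k=\varkappa\alpha_k$, with $\varkappa=2m-1$ in the Jacobian case and $\varkappa=q$ in the hybrid case. *Mark* a nonempty set of indices $t_j$ that repeats with the period $N$ of the schedule. Define
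$$I_j=\{t_{j-1}+1,\dots,t_j\},\quad I_j^\circ=I_j\setminus\{t_j\},\quad H_j=h_{t_j},\quad s_j=\sum_{k\in I_j^\circ}h_k,\quad \pi_j=\prod_{k\in I_j^\circ}(1-\alpha_k).$$
For $k\in I_j$, let $R_k=\sum_{k\le l<t_j}h_l$.

The orbit will last $M$ periods of the schedule, with $M$ large. Let $J$ be the number of marked indices in this time. We read $k$ modulo $MN$ and $j$ modulo $J$. The symbol $o(1)$ refers to $M\to\infty$, with all other data fixed.

Let $E_j(a_1,a_2)=a_1e_j-a_2e_{j+1}$. We shall take
$$z^k=\gamma_jE_j\hat z^k\quad(k\in I_j),\qquad\hat z^k\in\mathbb R^2_+,$$
where the amplitudes $\gamma_j>0$ repeat with the schedule. So the long step $H_{j-1}$ displaces coordinate $j$, and the steps of $I_j$ pass the displacement on to coordinate $j+1$. Let $y^k$ be the unique periodic solution of its equation in (14). Each $y^k$ is a convex combination of the vectors $z^l$.

For a fixed coordinate $j$, put $\psi_k=-z_j^k$ and $Y_k=-\varkappa y_j^k$, so that $Y_{k+1}=(1-\alpha_k)Y_k+h_k\psi_k$. The force $\psi_k$ is nonnegative on $I_{j-1}$ and nonpositive on $I_j$. It vanishes at all other indices, which we call *free*. Put
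$$P_0=\sum_{I_{j-1}^\circ}h_k\psi_k,\quad P_1=H_{j-1}\psi_{t_{j-1}},\quad P_2=\sum_{I_j^\circ}h_k|\psi_k|,\quad P_3=H_j|\psi_{t_j}| .$$
At the start of $I_{j-1}$, $Y$ is exponentially small in $M$. If $P_2<\pi_jP_1$ and $M$ is large, the recursion gives
$$\begin{cases}-O(e^{-cM})\le Y_k\le P_0+o(1),&k\in I_{j-1},\\ Y_k\ge\pi_jP_1-P_2-o(1)>0,&k\in I_j,\\ -P_3e^{-T_k}\le Y_k\le Y_{t_j},&k\text{ free},\end{cases}\tag{16}$$
where $T_k=\sum_{t_j<l<k}\alpha_l$.

### 4.1 The Jacobian decomposition

For $0<\epsilon\le1/20$, put
$$\sigma=\sin\epsilon,\qquad\tau=(\cot\epsilon)^{2/\sigma},\qquad S_\epsilon=4(\tau+2)/\sigma^2 .$$
Let $\mathcal N$ be the arc of the unit circle with angles in $[\epsilon,\pi/2-\epsilon]$. Let $\mathcal K$ be the convex hull of $0$ and $\mathcal N-(0,\sigma)$. Every $z\in\mathcal K$ satisfies $0\le z_2\le1$ and $\sigma z_2\le z_1\le1$.

**Lemma 4.2** *For $k\in I_j^\circ$ let $\xi^k\in[0,\infty)\times[-\frac12,0]$. Put $v^{t_j}=n^{t_j}=(\sigma,\cos\epsilon)$, and define backwards*
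$$a^k=v^{k+1}+h_k\big(\xi^k-(0,\sigma)\big),\qquad n^k=\operatorname*{argmax}_{n\in\mathcal N}\langle n,a^k\rangle,\qquad v^k=a^k+h_kn^k .$$
*Then $\hat z^k=n^k-(0,\sigma)$ depends continuously on the $\xi^l$ and maximizes $\langle v^k-n^k,\cdot\rangle$ over $\mathcal K$. Moreover, $\hat z_2^k=0$ whenever $R_k>\tau$.*

*Proof* By induction, $a_1^k>0$ and $\arg a^k\le\pi/2-\epsilon$. Hence $n^k$ has angle $\max(\arg a^k,\epsilon)$, which gives continuity.

The support function $\chi$ of $\mathcal N$ is $1$-Lipschitz and nondecreasing in its first argument. Therefore
$$\chi(v^k)=\langle n^k,v^k\rangle=\chi(a^k)+h_k\ge\chi(v^{k+1})\ge1 .$$
So $v^k-n^k$ is a nonnegative multiple of $n^k$, plus, when $\arg a^k\le\epsilon$, a nonnegative multiple of $(\sigma,-\cos\epsilon)$. In each case these vectors are outer normals of $\mathcal K$ at $\hat z^k$.

If $\arg a^l\le\epsilon$, the same holds at all earlier indices. Suppose now that $\hat z_2^k>0$. Then $\arg a^l>\epsilon$ and $v^l$ is parallel to $a^l$ for all $k\le l<t_j$. Since $v_2^{l+1}\le1+R_{l+1}$, Bernoulli's inequality gives
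$$\frac{v_1^l}{v_2^l}\ge\frac{v_1^{l+1}}{v_2^{l+1}}\Big(1+\frac{\sigma h_l}{1+R_{l+1}}\Big)\ge\frac{v_1^{l+1}}{v_2^{l+1}}\Big(\frac{1+R_l}{1+R_{l+1}}\Big)^\sigma .$$
Thus $\cot\epsilon>v_1^k/v_2^k\ge(1+R_k)^\sigma\tan\epsilon$, and so $R_k<\tau$. ∎

**Proposition 4.1** *Suppose that all $H_j\ge S_\epsilon$ and that, over one period,*
$$\prod_j\frac{(1-4\epsilon)\,\pi_jH_j}{s_j+2\epsilon H_j}\ge1 .$$
*Then the schedule is not admissible for the Jacobian scheme.*

*Proof* The product condition lets us choose periodic amplitudes with
$$\gamma_j(s_j+2\epsilon H_j)\le(1-4\epsilon)\pi_j\gamma_{j-1}H_{j-1}.$$
Let $\mathcal Z$ be the set of sequences $\hat z^k\in\mathcal K$ such that $\hat z^{t_j}=(\sigma,\cos\epsilon-\sigma)$, and $\hat z_2^k=0$ whenever $R_k>\tau$. This set is nonempty, compact and convex. On $\mathcal Z$ we have
$$P_0\le\tau\gamma_{j-1},\quad P_1\ge(1-2\epsilon)\gamma_{j-1}H_{j-1},\quad P_2\le\gamma_js_j,\quad P_3=\sigma\gamma_jH_j .$$
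Consequently,
$$P_0\le\epsilon P_1,\qquad P_2+2P_3\le(1-2\epsilon)\pi_jP_1 .\tag{17}$$

Set $D=-m\sum\alpha_kz^k/\sum\alpha_k$. Then $\lambda^k$ in (14) is periodic, and we normalize $\lambda_j$ to vanish at the start of $I_{j-1}$. By (17), $D_j$ is positive and of exact order $1/M$. All these estimates are uniform on $\mathcal Z$.

*Step 1: choice of the predictions.* The vector $w^k=u^k+z^k$ satisfies
$$w^{k+1}=w^k-h_k(z^k+\Xi^k),\qquad\Xi^k=\frac{D-(m-1)y^k}{2m-1}.$$
For large $M$, (16) gives $\Xi_j^k\ge0$ on $I_{j-1}\cup I_j$. Since $-y_j^k\le\gamma_{j-1}$, we also have $\Xi_j^k\le\gamma_{j-1}/2$. Thus $\xi^k=E_j^\top\Xi^k/\gamma_j$, for $k\in I_j^\circ$, satisfies the hypothesis of Lemma 4.2.

That lemma therefore defines a continuous map of $\mathcal Z$ into itself. Take a fixed point, which exists by Brouwer's theorem. At this point $v^k$ and $E_j^\top w^k/\gamma_j$ have the same increments on $I_j$. Hence
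$$E_j^\top(u^k-u^{t_j})/\gamma_j=v^k-n^k\qquad(k\in I_j).\tag{18}$$

*Step 2: bounds on each coordinate.* Put $\mu=m/(2m-1)>1/2$ and $\Lambda_k=\lambda_j^k/\mu$. Then
$$U_k:=u_j^k+D_j=W_k+\psi_k,\qquad W_k:=\mu\Lambda_k+(1-\mu)Y_k,\qquad\Lambda_{k+1}=\Lambda_k+h_k(\psi_k-D_j/m).$$
On $I_{j-1}$ we have $-o(1)\le\Lambda_k\le P_0$. On $I_j$ we have $\Lambda_k\ge P_0+P_1-P_2-o(1)\ge2P_3$. At the free indices,
$$\Lambda_k=\Lambda_{t_j+1}(1-T_k/T^*),\qquad P_3\le\Lambda_{t_j+1}\le\Lambda_{t_j}-P_3,$$
where $T^*\to\infty$ is the sum of the free $\alpha_l$.

We first claim that
$$U_k\le W_{t_j}-\mu P_3\le U_{t_j}-\tfrac14\sigma\gamma_jH_j\qquad(k\notin I_j).\tag{19}$$
The second inequality follows from $\psi_{t_j}=-\sigma\gamma_j$. At free indices the first follows from (16). On $I_{j-1}$ we have $U_k\le P_0+\gamma_{j-1}+o(1)$, whereas (17) gives $W_{t_j}-\mu P_3\ge P_0/2+\epsilon P_1-o(1)$. The difference is at least $\epsilon P_1/2-\gamma_{j-1}-o(1)$, which is positive.

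Next, $U_k\ge-o(1)$ for all $k$. This is clear on $I_{j-1}$. On $I_j$ it follows from $\mu\Lambda_k\ge P_3\ge\gamma_j$. At free indices, concavity in $T_k$ gives
$$U_k\ge\mu P_3\big(1-T_k/T^*-e^{-T_k}\big)\ge-P_3e^{-T^*}.$$
Since $U_{t_{j-1}}\le(\tau+1)\gamma_{j-1}+o(1)$, we conclude that
$$U_k\ge U_{t_{j-1}}-(\tau+2)\gamma_{j-1}\qquad\text{for all }k.\tag{20}$$

*Step 3: the convex function.* Define
$$F=\sum_jF_j,\qquad F_j(u)=\gamma_j\max_{z\in\mathcal K}\langle z,E_j^\top(u-u^{t_j})\rangle .$$
For $k\in I_j$, (18) and Lemma 4.2 give $z^k\in\partial F_j(u^k)$. For $k\notin I_j$, apply (19) to coordinate $j$ and (20) to coordinate $j+1$. This gives, componentwise,
$$E_j^\top(u^k-u^{t_j})/\gamma_j\le(-\sigma H_j/4,\ \tau+2).$$
As $H_j\ge S_\epsilon$, the maximum defining $F_j(u^k)$ is attained at $0$. Hence $0\in\partial F_j(u^k)$. Thus $z^k\in\partial F(u^k)$ for all $k$, and Lemma 4.1 applies. ∎

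The next lemma selects the marked indices. It is the source of the exponent $p$.

**Lemma 4.3** *Let $a_0,\dots,a_n>0$ and $c_1,\dots,c_n\ge0$. For $r<t$ put $A(r,t)=\sum_{r\le i<t}a_i+\sum_{r<i<t}c_i$. For $T\subseteq\{1,\dots,n\}$ let*
$$V(T)=\prod A(r,t)\Big/\prod_{t\in T}c_t\ \in(0,\infty],$$
*where the first product runs over consecutive elements $r<t$ of $T\cup\{0,n+1\}$. Then $\min_TV(T)\le(\sum_ia_i^p)^{1/p}$.*

*Proof* We first show that
$$x,x'>0,\quad(1+x)(1+x')=2\quad\Longrightarrow\quad x^p+x'^p\ge1.\tag{21}$$
By symmetry let $x\le x_0=\sqrt2-1$. The function $x^p+x'^p$ of $x$ equals $1$ at $x=0$ and at $x=x_0$. Its derivative has the sign of
$$k(x)=(1-p)\log\frac{x'}x-\log\frac{1+x'}{1+x}.$$
We have $k(0+)=\infty$, $k(x_0)=0$, and
$$x(1-x^2)k'(x)=-(1+p)x^2+2px-(1-p).$$
The right side increases on $[0,x_0]$, because $p>1/\sqrt2$. So $k'$ changes sign at most once, from negative to positive. Therefore $k$ changes sign at most once, from positive to negative. The minimum of $x^p+x'^p$ is thus at an endpoint, which proves (21).

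We now use induction on $n$; the case $n=0$ is trivial. The continuous function $\min_TV(T)$ of $c$ tends to $0$ as $\|c\|\to\infty$, as the choice $T=\{t:c_t\ge1\}$ shows. We may therefore assume that $c$ maximizes it. Let $V^*$ be the maximum, and call $T$ *tight* if $V(T)=V^*$.

Adding an index $t$ to $T$ splits one gap into gaps of sizes $A'$ and $A''$. It multiplies $V$ by
$$\frac{A'A''}{c_t(A'+A''+c_t)},$$
which is strictly increasing in $A'$ and in $A''$. Hence tight sets satisfy $V(T\cup T')V(T\cap T')\le V(T)V(T')$, with strict inequality if they are nonempty and disjoint. It follows that two nonempty tight sets have a nonempty tight intersection.

Some nonempty set is tight, since otherwise a small increase of $c_1$ would increase the minimum. So there is a nonempty tight set $T_0$ contained in all nonempty tight sets. Their values depend on $(c_t)_{t\in T_0}$ only through the product of these numbers.

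The empty set is also tight, since otherwise we could decrease one $c_t$ with $t\in T_0$. If $|T_0|\ge2$, we could perturb two of these numbers so that their sum increases and their product decreases. This would increase every tight value. Hence $T_0=\{t\}$. With $A'=A(0,t)$ and $A''=A(t,n+1)$, we obtain
$$V^*=A'+A''+c_t=A'A''/c_t .$$

The minima for the two sublists on either side of $t$ must equal $A'$ and $A''$, since otherwise $V^*$ would not be the minimum. By induction, $A'^p+A''^p\le\sum a_i^p$. Finally, (21) with $x=A'/V^*$ and $x'=A''/V^*$ gives $(V^*)^p\le A'^p+A''^p$. ∎

For the counting arguments, let $n(H)$ be the number of steps $h_k\ge H$ in one period. Let $\Sigma(H)=\sum_{k<N}\min(h_k,H)$.

**Theorem 4.1** (Optimal exponent) *For all large $m$, $\alpha_J(m)\le m^{-p+C/\log\log m}$. Hence $\alpha_J(m)=m^{-p+o(1)}$.*

*Proof* Fix an admissible schedule. Let $\Lambda\ge4$ and $\epsilon=1/(5\Lambda)$. Suppose that
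$$S\ge S_\epsilon,\qquad\Lambda^2S\le m,\qquad S\le H\le\Lambda S,\qquad n(H)>0,$$
and put $\nu=\Sigma(S)/(Sn(H))$.

Mark all steps that are at least $H$. In each window between two of them, let $c_1,\dots,c_n$ be the steps lying in $[S,H)$. Let $a_i$ be $S$ plus the sum of the steps smaller than $S$ between $c_i$ and $c_{i+1}$, with the window ends used for $i=0$ and $i=n$. Mark also the subset supplied by Lemma 4.3.

We have $2\epsilon H\le S$, and $x/(s+2\epsilon x)$ is nondecreasing in $x$. So the product of the factors $H_j/(s_j+2\epsilon H_j)$ over one window, including its right end, is at least
$$\frac H{(\sum a_i^p)^{1/p}}\ge\frac HS\Big(\sum\frac{a_i}S\Big)^{-1/p}.$$
The $a_i$ of all windows in one period sum to $\Sigma(S)$. By the arithmetic–geometric mean inequality, the product over one period is at least $[(H/S)\nu^{-1/p}]^{n(H)}$.

There are at most $\Sigma(S)/S$ marked steps. The unmarked steps have $\alpha_k\le1/2$, and their $\alpha_k$ sum to at most $\Lambda\Sigma(S)/m$. Therefore
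$$\prod_j(1-4\epsilon)\pi_j\ge\exp\Big(-\frac{5\epsilon\Sigma(S)}S-\frac{2\Lambda\Sigma(S)}m\Big)\ge e^{-3\nu\,n(H)/\Lambda}.$$
Proposition 4.1 now forces $(H/S)\nu^{-1/p}e^{-3\nu/\Lambda}<1$. This implies $\nu>e^{-3}(H/S)^p$, since otherwise $\nu\le\Lambda$ and the inequality fails. We have shown that
$$n(H)\le e^3(S/H)^p\,\Sigma(S)/S,$$
which also holds when $n(H)=0$. Integrating,
$$\Sigma(\Lambda S)=\Sigma(S)+\int_S^{\Lambda S}n(H)\,dH\le100\,\Lambda^{1-p}\,\Sigma(S).$$

Iterate this inequality, starting from $\Sigma(S_\epsilon)\le NS_\epsilon$, until $\Lambda^2S>m$. At that point $\sum_{k<N}h_k\le2\Lambda^2\Sigma(S)$, because $h_k\le2m$. Hence
$$\frac1N\sum_{k<N}h_k\le2\Lambda^2S_\epsilon\,m^{1-p+\log100/\log\Lambda}.$$
Since $\log S_\epsilon=O(\Lambda\log\Lambda)$, the choice $\Lambda=\sqrt{\log m}$ proves the upper bound. Theorem 3.1 gives the matching exponent. ∎

### 4.2 The hybrid decomposition

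In the hybrid scheme, the first block can hide the motion of a coordinate until a long step releases it. This improves the divergence criterion by a factor of order $\sqrt{H_j}$ at each marked step. Recall that now $h_k=q\alpha_k$ with $q=m-1$.

**Proposition 4.2** *Let $g\ge1$. Suppose that all $H_j\ge200g^2$ and that, over one period,*
$$\prod_j\frac{g\,\pi_j^2H_j}{8(s_j+H_j)}\ge1 .$$
*Then the schedule is not admissible for the hybrid scheme.*

*Proof* Choose periodic amplitudes with $8\gamma_j(s_j+H_j)\le g\pi_j^2\gamma_{j-1}H_{j-1}$. For $k\in I_j$, put
$$\omega_k=\max\Big(0,\ 1-\frac{R_k}{8g^2\pi_{j+1}}\Big),\qquad \hat z^k=(1,0)+\pi_{j+1}\omega_k\big(-\tfrac12,\,g\big).$$
Then
$$P_1=g\pi_j\gamma_{j-1}H_{j-1},\qquad P_0\le\frac{\pi_jP_1}{25},\qquad P_2+P_3\le\frac{\pi_jP_1}8,\qquad P_3\ge\frac{\gamma_jH_j}2 .$$
Set $D_j=\pi_jP_1/8$.

*Step 1: a periodic multiplier.* Write $\lambda_k=\lambda_j^k$. Its recursion is
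$$\lambda_{k+1}=\lambda_k+h_k\psi_k-\alpha_k\min(\lambda_k+Y_k,D_j).$$
At free indices,
$$|\lambda_{k+1}|\le|\lambda_k|-\alpha_k\min(|\lambda_k|,D_j)+\alpha_k|Y_k|,$$
and $Y_k$ decays geometrically. So the return map at the start of $I_{j-1}$ sends $[-1,1]$ into an interval $[-o(1),o(1)]$. By continuity it has a fixed point there. This defines a periodic solution of (14).

*Step 2: bounds on each coordinate.* Put $W_k=\lambda_k+(1-1/q)Y_k-D_j$. Then
$$u_j^k=\max(\lambda_k+Y_k-D_j,\,0)+y_j^k+\psi_k=\max(W_k,\,y_j^k)+\psi_k .\tag{22}$$

On $I_{j-1}$, induction gives $|\lambda_k|,|Y_k|\le P_0+o(1)<D_j/2$. Thus $u_j^k=y_j^k+\psi_k$ there.

On $I_j$ we have $Y_k>0$ by (16). Since $\pi_j\le e^{-s_j/q}$, we also have $D_js_j/q\le P_1/8$. Therefore
$$\lambda_k\ge P_1-\tfrac12D_j-P_2-D_js_j/q\ge\tfrac{11}{16}P_1\qquad(k\in I_j).$$
So $u_j^k=W_k+\psi_k$ and $W_k\ge\frac9{16}P_1$ on $I_j$. Moreover, $W_{k+1}-W_k\le-h_k\gamma_j/2$ for $k\in I_j^\circ$.

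After the marked step, $\lambda_{t_j+1}\le\lambda_{t_j}-P_3$. At free indices, $\lambda_{k+1}\le\max(\lambda_k,-Y_k)$ and $-Y_k\le P_3\le\lambda_{t_j}-P_3$. Hence $\lambda_k\le\lambda_{t_j}-P_3$ at all free indices, and by (16), $W_k\le W_{t_j}-P_3$ there.

Also $y_j^k\le\gamma_j$ and $\psi_k\le P_1/H_{j-1}$ for every $k$. The sum of these two bounds is at most $P_1/4\le W_{t_j}-P_3$. With (22), we obtain
$$u_j^k\le u_j^{t_j}+\gamma_j(1-H_j/2)\qquad(k\notin I_j).$$
Finally, (22) gives $u_j^k\ge y_j^k\ge-g\gamma_{j-1}$ for all $k$. On $I_j$ this uses $\lambda_k-D_j\ge\gamma_j$.

*Step 3: the convex function.* Fix $j$, and put $\hat u^k=E_j^\top(u^k-u^{t_j})/\gamma_j$ and $\hat y_k=-y_{j+1}^k/\gamma_j$. On $I_j$ we have $-u_{j+1}^k/\gamma_j=\hat y_k-\hat z_2^k$. There $\hat y_k$ starts at $o(1)$ and $\hat z_2^k$ is nondecreasing, so
$$-o(1)\le\hat y_k\le\hat z_2^k+o(1)\qquad(k\in I_j).$$
Together with Step 2, this gives the componentwise bounds
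$$\hat u^k\ge(-1,\,-3g)\quad(k\in I_j),\qquad\hat u^k\le(1-H_j/2,\ 3g)\quad(k\notin I_j).\tag{23}$$

Let $\chi(\hat u)=-\hat u_1/2+g\hat u_2$. For $k\in I_j^\circ$ we have $0\le\pi_{j+1}(\omega_{k+1}-\omega_k)\le h_k/(8g^2)$. Hence
$$\chi(\hat u^{k+1})-\chi(\hat u^k)\ge\frac{h_k}4-\Big(\frac14+g^2\Big)\pi_{j+1}(\omega_{k+1}-\omega_k)-o(1)h_k>0 .$$
Since $\omega_k$ is nondecreasing on $I_j$, there is a convex function $\varrho:\mathbb R\to\mathbb R$ with slopes in $[0,1]$, with $\varrho(0)=0$, and with $\omega_k\in\partial\varrho(\chi(\hat u^k))$ for $k\in I_j$. Define
$$\hat F_j(\hat u)=\max\big\{0,\ 4g^2+\hat u_1+\pi_{j+1}\varrho(\chi(\hat u))\big\}.$$
At every point, the second entry equals $4g^2+\langle z,\hat u\rangle$ for some $z\in[\frac12,1]\times[0,g]$. By (23) and $H_j\ge200g^2$, it is nonnegative at $\hat u^k$ for $k\in I_j$, and negative for $k\notin I_j$. So $\hat z^k\in\partial\hat F_j(\hat u^k)$ in the first case, and $0\in\partial\hat F_j(\hat u^k)$ in the second. Lemma 4.1 now applies with
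$$F(u)=\sum_j\gamma_j^2\,\hat F_j\big(E_j^\top(u-u^{t_j})/\gamma_j\big).\qquad∎$$

**Theorem 4.2** (Barrier for the hybrid scheme) *There is an absolute constant $C$ such that $\alpha_H(m)\le C/m$ for all $m\ge2$.*

*Proof* Fix an admissible schedule. Let $200\le H\le q/2$ with $n(H)>0$. Mark all steps that are at least $H$, and put
$$g=\sqrt{H/200},\qquad\nu=\frac{\Sigma(H)}{Hn(H)}.$$
Then $\nu$ is the mean of $1+s_j/H$ over one period. The unmarked steps have $\alpha_k\le1/2$, so $\pi_j\ge e^{-2s_j/q}$. Proposition 4.2 and the arithmetic–geometric mean inequality give
$$g/8<\nu\,e^{4\nu H/q}.$$
Thus $\nu\ge q/(4H)$ or $\nu>g/(8e)$. Consequently,
$$\Sigma(2H)\le\Sigma(H)+Hn(H)\le\Sigma(H)\Big(1+\frac{4H}q+8e\sqrt{\frac{200}H}\Big),$$
and this also holds when $n(H)=0$.

Multiply these inequalities over $H=200\cdot2^i\le q/2$. The two added terms have sums bounded independently of $q$. Since $h_k\le q$, we get
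$$\sum_{k<N}h_k\le C'\,\Sigma(200)\le200\,C'N$$
for an absolute constant $C'$. Dividing by $qN$ proves the theorem. ∎

## 5 Conclusion

We determined the exponent of the largest mean step size that a periodic correction in $(0,1]$ can use in the Jacobian decomposition of the ALM. It is $m^{-p+o(1)}$ with $p=\log_{1+\sqrt2}2$, whereas constant steps are $O(1/m)$. For the hybrid decomposition no such schedule improves on the order $1/m$. For three blocks and constant steps, the hybrid scheme allows every step below $0.5858$ [1], while Example 2.1 limits the Jacobian scheme to about $0.367$. For many blocks and periodic steps, this ranking is reversed by a polynomial factor.

Our results are asymptotic in $m$, and three questions remain open. (i) Can a periodic schedule exceed the mean $2-\sqrt2$ for the three-block hybrid scheme? (ii) Is the subpolynomial factor in $\alpha_J(m)$ a power of $\log m$? (iii) Do the upper bounds persist for aperiodic schedules, or for steps larger than one?

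## References

1. Sun, M., Wang, Y.: Modified hybrid decomposition of the augmented Lagrangian method with larger step size for three-block separable convex programming. J. Inequal. Appl. (2018)
2. Hestenes, M.: Multiplier and gradient methods. J. Optim. Theory Appl. **4**, 303–320 (1969)
3. Chen, C.H., He, B.S., Ye, Y.Y., Yuan, X.M.: The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. Math. Program. **155**, 57–79 (2016)
4. He, B.S., Hou, L.S., Yuan, X.M.: On full Jacobian decomposition of the augmented Lagrangian method for separable convex programming. SIAM J. Optim. **25**, 2274–2312 (2015)
5. Ruszczyński, A.: On convergence of an augmented Lagrangian decomposition method for sparse convex optimization. Math. Oper. Res. **20**, 634–656 (1995)
6. Chatzipanagiotis, N., Dentcheva, D., Zavlanos, M.M.: An augmented Lagrangian method for distributed optimization. Math. Program. **152**, 405–434 (2015)
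7. Wang, K., Desai, J., He, H.J.: A proximal partially-parallel splitting method for separable convex programs. Optim. Methods Softw. **32**, 39–68 (2017)
8. Han, D.R., Kong, W.W., Zhang, W.X.: A partial splitting augmented Lagrangian method for low patch-rank image decomposition. J. Math. Imaging Vis. **51**, 145–160 (2015)
9. Deng, W., Lai, M.-J., Peng, Z., Yin, W.: Parallel multi-block ADMM with o(1/k) convergence. arXiv:1312.3040
10. He, B.S., Xu, S.J., Yuan, X.M.: A rank-two relaxed parallel splitting version of the augmented Lagrangian method with step size in (0,2) for separable convex programming. Math. Comput. (2023)
11. Campoy, R., Lindstrom, S.B., López-Pastor, C.: A unified family of multiblock ADMM schemes by means of graph splitting. arXiv:2610.36278
12. Yang, X.I.A., Mittal, R.: Acceleration of the Jacobi iterative method by factors exceeding 100 using scheduled relaxation. J. Comput. Phys. **274**, 695–708 (2014)
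13. Altschuler, J.M., Parrilo, P.A.: Acceleration by stepsize hedging I: multi-step descent and the silver stepsize schedule. arXiv:2309.07879
14. Altschuler, J.M., Parrilo, P.A.: Acceleration by stepsize hedging II: silver stepsize schedule for smooth convex optimization. arXiv:2309.16530
15. Wang, B., Ma, S., Yang, J., Zhou, D.: Relaxed proximal point algorithm: tight complexity bounds and acceleration without momentum. arXiv:2410.08890
16. Bok, J., Altschuler, J.M.: Accelerating proximal gradient descent via silver stepsizes. Preprint (2024)
17. Grimmer, B., Shu, K., Wang, A.L.: Composing optimized stepsize schedules for gradient descent. Preprint (2024)
18. Zhang, Z., Jiang, R.: Accelerated gradient descent by concatenation of stepsize schedules. Preprint (2024)
19. Ma, J., Chen, Y.: A lower bound for stepsize-based acceleration of gradient descent. Preprint (2026); bibliographic details not verified
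20. Ye, Y., Liu, K.: Silver rate is (almost) optimal for gradient descent. Preprint (2026); bibliographic details not verified
21. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017)
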